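# Memory, Depth of Reasoning, and the Size of Learnable Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study players who observe the last $m$ periods and either repeat an observed action or iterate best responses, with mixed beliefs, at most $n$ times. Fujiwara-Greve and Nielsen showed that such players can miss a unique Nash equilibrium forever. Their argument yields two-player games with $mn+2$ actions per player. We find the exact size at which failure becomes possible when $n\ge4$, and when $m=1$ and $n\ge2$. If every feasible profile has probability bounded away from zero, play converges almost surely to a minimal curb set in every generic two-player game with at most $2m+\lceil n/2\rceil$ actions per player. With one more action, there is an open set of games whose unique, strict equilibrium is unreachable from some initial observations.

For generic games with $p$ players and $n\ge p+2$, the corresponding threshold is within five actions of $pm/(p-1)+n/p$. For $2\le n\le p+1$ it is only $m+O(\sqrt{m\log m})$.

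**JEL classification number:** C73.

**Key words:** learning, bounded memory, depth of reasoning, curb set.

## 1 Introduction

A boundedly rational player has two sources of conjectures about an opponent: what she remembers him doing, and what she deduces that he might do. We ask how large a game can be learned with given amounts of memory and deduction.

We use the behavior rules of Fujiwara-Greve and Nielsen [4]. They show that simple rules lead two players to a minimal weak-curb set, which need not contain an equilibrium. They also show that no finite memory and finite depth of reasoning suffice to find a unique Nash equilibrium in every game ([4], Proposition 2 and Section 4; see also [5]). Their games contain a long cycle of best responses. With memory $m$ and depth $n$, a belief covers at most $mn$ actions of the cycle, so $mn+2$ actions per player are enough to prevent learning. This count suggests that memory and depth multiply each other's value.

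We show that, in the worst case, they add. Let $n\ge4$, let best responses to pure actions be unique, and let all feasible profiles have probability bounded away from zero. Then convergence to a minimal curb set holds in all two-player games with at most $N$ actions per player **if and only if**
$$N\le 2m+\lceil n/2\rceil .$$
For example, when $m=n=10$, the cyclic construction needs 102 actions. In fact 26 actions can hide a unique strict equilibrium, and 25 cannot. With one-period memory, which is the main model of [4], the formula holds for every $n\ge2$.

With $p$ players and $n\ge p+2$, the threshold is $pm/(p-1)+n/p$ up to an error of at most five. At depths $2,\dots,p+1$ it is $m+O(\sqrt{m\log m})$. Thus, for two players with long memory, the fourth level of reasoning roughly doubles the threshold. We do not determine the exact threshold for $p\ge3$, or for two players with $n\in\{2,3\}$ and $m\ge2$.

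The closest positive results are due to Hurkens [6], who obtains convergence to minimal curb sets from sufficiently long memory or from unrestricted depth. In a given finite game his hierarchy of best responses stabilizes, so a depth comparable to the total number of actions is already enough. Young [12], Matros [9], and Khan and Peeters [7] obtain convergence to minimal curb sets in sampling models, the last two with higher-order best responses. Our contribution is a necessary and sufficient condition on memory and depth jointly.

Several tools are borrowed. Enlarging a set by best responses until it is curb is used in [6] and in the algorithms of Benisch, Davis and Sandholm [2]. Using past actions as storage is familiar from games with bounded recall (Lehrer [8]). For many players we use the moving knife of Dubins and Spanier [3], a theorem of Stromquist and Woodall [11], and a random expander in the manner of Pinsker [10].

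Section 2 presents two examples. Section 3 treats two players, and Section 4 any number of players. The longer proofs are in the Appendix.

## 2 Motivating Examples

**Example 1: A game that slows reasoning down.**

In Table 1, player 2 wants to match the index chosen by player 1. Player 1 prefers low indices and wants to avoid being matched, except at the unique equilibrium $(x_5,y_5)$.

| P1 \ P2 | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ |
|---|---|---|---|---|---|
| $x_1$ | −26, 1 | −1, 0 | −1, 0 | −1, 0 | −1, 0 |
| $x_2$ | −2, 0 | −27, 1 | −2, 0 | −2, 0 | −2, 0 |
| $x_3$ | −3, 0 | −3, 0 | −28, 1 | −3, 0 | −3, 0 |
| $x_4$ | −4, 0 | −4, 0 | −4, 0 | −29, 1 | −4, 0 |
| $x_5$ | −5, 0 | −5, 0 | −5, 0 | −5, 0 | 25, 1 |

Table 1: Hide and seek with costs

Suppose that $(x_2,y_3)$ is observed. Successive levels of reasoning add $\{x_1,y_2\}$, then $\{y_1\}$, then $\{x_3,x_4\}$, then $\{y_4\}$, and only then $x_5$. Player 1 moves to a higher index only when she fears being matched at every lower one. The unobserved indices must therefore be handled one after another, at a cost of two levels each.

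**Example 2: Memory as a shortcut.**

In an arbitrary game, consider a list $x_0,y_1,x_1,y_2,x_2,y_3$ in which each action after the first is a best response to a belief over earlier ones. Starting from $x_0$, it may take five levels to find $y_3$. If $y_2$ is also remembered, then $x_1$ and $x_2$ are both found by the second level, and $y_3$ by the third.

In general, remembering an action deletes it from the list, and a block of consecutive actions of one player costs only one level. The positive results come from choosing the deletions well.

## 3 Possibility and Impossibility of Learning with Two Players

### 3.1 Model

We give the definitions for $p\ge2$ players. The action sets $A_1,\dots,A_p$ are finite and are regarded as disjoint. A belief of a player is a profile of mixed actions of her opponents. As in [4], all games are *generic*, meaning that the best response to each pure profile of the opponents is unique. With two players we write $BR(a)$ for the best response to $a$.

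For $X\subset\bigcup_iA_i$, let $\Gamma(X)$ be the set of actions, of any player, that are best responses to some belief supported in $X$. Let $B(X)\subset\Gamma(X)$ be the corresponding set for pure beliefs. A player contributes nothing to these sets if one of her opponents has no action in $X$.

A set $C$ is *curb* (Basu and Weibull [1]) if it contains an action of every player and $\Gamma(C)\subset C$. A profile is said to lie in a set if all its components do. An equilibrium of the game restricted to a curb set is an equilibrium of the whole game. Hence, if a game has a unique equilibrium and it is strict, it is the only minimal curb set.

An *observation* is the sequence of the last $m$ profiles. The initial observation is arbitrary. If $H$ is the set of actions in the observation, define
$$R_1(H)=H\cup B(H),\qquad R_{r+1}(H)=H\cup\Gamma(R_r(H)).$$
The set $R_1(H)$ consists of the choices of the conservative and adaptive rules. For $n\ge 2$, $R_n(H)$ consists of the choices of the conservative rule and the M$n$ rules of [4, Sections 3.1 and 4]. These sets increase with $H$ and with $n$.

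**Def.** An *$(m,n)$-process* is a process of action profiles in which each period's profile lies in the current $R_n(H)$. It is *diverse* if there is $\epsilon>0$ such that, conditional on any past, each profile in $R_n(H)$ has probability at least $\epsilon$.

Diversity plays the role of the lower bounds on the use of mixed rules in Proposition 3 of [4]. It does not require stationarity or independence across players.

**Def.** A game is *$(m,n)$-learnable* if, from every initial observation, every diverse $(m,n)$-process almost surely enters a minimal curb set and stays there. Let $N_p(m,n)$ be the largest $N$ such that all generic $p$-player games with at most $N$ actions per player are $(m,n)$-learnable.

One could also let the adaptive rule respond to mixtures of observed actions. This gives the larger increasing sets
$$\bar R_0(H)=H,\qquad \bar R_{r+1}(H)=H\cup\Gamma(\bar R_r(H)).$$
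We prove Proposition 1 using only moves in $R_n$, and Proposition 2 allowing all moves in $\bar R_n$. The results of this section therefore hold under either convention.

### 3.2 Convergence to a minimal curb set

**Proposition 1** *Let $n\ge4$ and $m\ge1$, or let $n\ge2$ and $m=1$. Every generic two-player game with at most $2m+\lceil n/2\rceil$ actions per player is $(m,n)$-learnable.*

Proof: The Appendix develops the idea of Example 2. Beyond choosing the deletions, it shows that the players can bring the chosen actions into memory and keep them there.

### 3.3 Nonconvergence to a Nash equilibrium

**Proposition 2** *Let $m,n\ge1$ and $N\ge2m+\lceil n/2\rceil+1$. There is a nonempty open set of generic $N\times N$ games with the following properties. Each has a unique Nash equilibrium, which is strict. If the initial observation contains neither equilibrium action, then no $(m,n)$-process ever plays either of them.*

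Proof: Generalize Table 1 as follows. Let $u_2(x_k,y_l)$ be $1$ if $k=l$ and $0$ otherwise, and let
$$u_1(x_k,y_l)=\begin{cases}-k& k\ne l,\\ -k-N^2& k=l<N,\\ N^2& k=l=N.\end{cases}$$
This game is generic, and $(x_N,y_N)$ is a strict equilibrium.

*Step 1: There is no other equilibrium.*

In any equilibrium some $y_l$ has probability at least $1/N$. Since $y_l$ is a best response, $x_l$ has positive probability. If $l<N$, then $x_l$ earns at most $-l-N$, whereas $x_N$ earns at least $-N$. Hence $l=N$. Then $x_N$ earns at least $0$ and every other action of player 1 earns at most $-1$. So $x_N$, and consequently $y_N$, has probability one. //

*Step 2: If $H$ contains neither $x_N$ nor $y_N$, the same is true of $\bar R_n(H)$.*

We use two facts.

(i) The action $y_k$ is not a best response to a belief that excludes $x_k$.

(ii) If $k<l$, then $x_l$ is not a best response to a belief that excludes $y_k$ and $y_N$. Indeed, $x_k$ then earns $-k$, and $x_l$ earns at most $-l$.

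Put $q=\lceil n/2\rceil$. Since $|H|\le2m$, there are indices $k_1<\dots<k_q<k_{q+1}=N$ at which neither player's action is in $H$. We claim that, for $j=0,\dots,q$, the set $\bar R_{2j}(H)$ excludes $x_{k_l}$ and $y_{k_l}$ for all $l\ge j+1$.

This holds for $j=0$. Suppose it holds for some $j<q$. By (i), $\bar R_{2j+1}(H)$ excludes $y_{k_l}$ for $l\ge j+1$. By (ii) with $k=k_{j+1}$, it excludes $x_{k_l}$ for $l\ge j+2$. A second application of (i) and (ii) gives the claim for $j+1$. Now take $j=q$ and use $n\le2q$. //

By induction over periods, neither equilibrium action is ever played.

Facts (i) and (ii) hold with payoff margins of at least $1/N$, so they survive small perturbations of the payoffs. Genericity survives too. The equilibrium correspondence has a closed graph, so all equilibria of a nearby game are close to $(x_N,y_N)$. Near that profile $x_N$ and $y_N$ are the unique best responses, so the equilibrium remains unique and strict. ■

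**Corollary** *If $n\ge4$, or if $m=1$ and $n\ge2$, then*
$$N_2(m,n)=2m+\lceil n/2\rceil .$$
*The threshold is the same within the class of generic games whose equilibrium is unique and strict.*

## 4 Many-Player Model

With more players, joining two actions of one player into a block may require remembering an action of each opponent. This changes the value of memory. Put
$$\theta=\frac{p}{p-1}\,m+\frac np .$$

**Proposition 3** *Let $p\ge2$ and $m\ge1$.*

*(a) If $n\ge p+2$, then $N_p(m,n)\ge\lceil pm/(p-1)\rceil+\max\{0,\lceil n/p\rceil-5\}$.*

*(b) If $n\ge1$ and $N\ge\theta+2$, there is a generic game with $N$ actions per player whose Nash equilibrium is unique and strict, and in which no $(m,n)$-process plays an equilibrium action unless one appears in the initial observation.*

*In particular, $\theta-5\le N_p(m,n)<\theta+2$ whenever $n\ge p+2$.*

Proof: See Appendix.

The next result shows that, for long memory, the depth requirements in Propositions 1 and 3(a) cannot be lowered.

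**Proposition 4** *There are absolute constants $c$ and $m_0$ such that, for $p\ge2$, $m\ge m_0$ and $2\le n\le p+1$,*
$$m\le N_p(m,n)\le m+c\sqrt{m\log m}.$$

Proof: See Appendix.

## APPENDIX

An observation is *reachable* from another if finitely many moves, each in the current $R_n(H)$, lead to it. A *run* in a list of actions is a maximal block of consecutive actions of one player. We often treat a list as a word, with one letter for each player. Deleting letters never increases the number of runs.

**Lemma 1** *A game is $(m,n)$-learnable if, from every observation, one can reach an observation at which $R_n(H)$ contains a profile of a minimal curb set.*

Proof: The players can play that profile and repeat it until it fills the observation. From then on $R_n(H)$ is contained in the minimal curb set. There are finitely many observations, so for some $t$ this absorption occurs within $t$ periods with conditional probability at least $\epsilon^t$, whatever the past. The probability of no absorption in $kt$ periods is at most $(1-\epsilon^t)^k$, which tends to zero. ■

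**Lemma 2** *Let $n\ge2$, and let $S_0$ be a set of currently observed actions. Let $z_1,\dots,z_k$ be distinct actions with $z_t\in\Gamma(Z_{t-1})$, where*
$$Z_t=R_1(S_0)\cup\{z_1,\dots,z_t\}.$$
*Suppose that deleting a subset $S$ of the list leaves at most $n-2$ runs, and that $S_0\cup S$ contains at most $m$ actions of each player. Then an observation with $Z_k\cup\Gamma(Z_k)\subset R_n(H)$ is reachable.*

Proof: Let $S_t=S_0\cup(S\cap\{z_1,\dots,z_t\})$. Let $\rho(t)$ be the number of runs left in $z_1,\dots,z_t$ after deleting $S$.

*Step 1: If $S_t\subset H$, then $Z_t\subset R_{\rho(t)+1}(H)$.*

We use induction on $t$. The cases $t=0$ and $z_t\in S$ are immediate. Otherwise, let $z_u$ begin the run that contains $z_t$, so that $\rho(u-1)=\rho(t)-1$. Among $z_u,\dots,z_{t-1}$, all actions of the opponents of the owner of $z_t$ belong to $S$, and hence to $H$. The belief justifying $z_t$ is therefore supported in $Z_{u-1}\cup H\subset R_{\rho(t)}(H)$. Thus $z_t\in R_{\rho(t)+1}(H)$, and the induction hypothesis covers $Z_{t-1}$. //

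*Step 2: Any one of a player's $m$ entries in the observation can be overwritten by any of her actions in $R_n(H)$, with all other entries retained.*

If all players repeat the oldest profile, the observation is rotated and $H$ is unchanged. Rotate until the chosen entry is the oldest. Then let its owner play the new action while the others repeat their oldest actions. //

Suppose now that $S_{t-1}\subset H$. By Step 1, $Z_{t-1}\subset R_{n-1}(H)$, so $z_t\in R_n(H)$. If $z_t\in S\setminus H$, its owner has at most $m-1$ actions in $S_{t-1}$. By Step 2 she can store $z_t$ without losing any of them. Proceeding in order, we reach an observation with $S_k\subset H$. There $Z_k\subset R_{n-1}(H)$, which gives the conclusion. ■

### Proof of Proposition 1

Put $q=\lceil n/2\rceil$ and $N=2m+q$. We use the letters $x$ and $y$ for players 1 and 2. Call an action *good* if it belongs to a minimal curb set, and *bad* otherwise. Each player has at most $N-1$ bad actions, and no set of bad actions is curb.

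If a good action $a$ is played, the next profile can consist of $a$ and $BR(a)$, and this profile lies in a minimal curb set. By Lemma 1, it suffices to rule out a *stuck* observation, meaning one from which no good action can ever be played. Suppose that one exists. All observations reachable from it are also stuck.

*Step 1: A list of bad actions.*

Let $x_0$ be an action of player 1 in a stuck observation. Starting from $\{x_0\}$, add new actions $z_1,z_2,\dots$ one at a time, each a best response to a belief over the actions already present. Stop at the first $k$ for which $\Gamma(\{x_0,z_1,\dots,z_k\})$ contains a good action. Until then a new action is always available, since no set of bad actions is curb.

All listed actions are bad. We have $z_1=BR(x_0)$, so $R_1(\{x_0\})=\{x_0,z_1\}$. The word $w=z_2\cdots z_k$ has at most $N-2$ letters of each kind. By genericity it begins with an $x$ if it is nonempty.

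Call a word *reducible* if deleting at most $m-1$ letters $x$ and at most $m$ letters $y$ can leave at most $n-2$ runs. Lemma 2 with $S_0=\{x_0\}$ shows that $w$ is not reducible, because otherwise a good action could be played. //

*Step 2: The case $n=4$.*

Take an observed action $y^*$ of player 2 and put $x_0=BR(y^*)$. By overwriting an entry of player 1, we may assume that both are observed. Apply Step 1 to this $x_0$. The word $w$ has at most $2m$ letters of each kind. Cut it just after the first position at which some letter has occurred $m+1$ times, or at its end if there is no such position.

Suppose the cut follows the $(m+1)$-th $x$. Delete the $y$'s before the cut, of which there are at most $m$, and the $x$'s after it, of which there are at most $m-1$. At most two runs remain, contrary to Step 1.

Otherwise, there are at most $m$ letters $x$ before the cut and at most $m-1$ letters $y$ after it. Deleting these from the whole list $z_1w$ leaves $y$'s followed by $x$'s. Since $x_0\in R_1(\{y^*\})$, Lemma 2 applies with $S_0=\{y^*\}$. A good action can then be played, a contradiction. //

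*Step 3: Let $q\ge3$ and $L=2m+q-2$. Consider a word with at most $L$ letters of each kind that is not an alternating word of length $2L$. Deleting at most $m-1$ letters $x$ and at most $m$ letters $y$ can leave at most $2q-3$ runs.*

By inserting letters, we may assume that there are exactly $L$ of each kind and that some two adjacent letters are equal. We use induction on $q$.

Let $q=3$, and write the word on a circle. The $2m+1$ letters $y$ determine $2m+1$ gaps, which together hold $2m+1$ letters $x$. As the word does not alternate, some gap holds at least two. Consider the stretch of $m+1$ consecutive gaps ending with this gap, and the stretch of $m+1$ beginning with it. They cover all gaps and share this one, so their counts of $x$'s sum to at least $2m+3$. One of them therefore holds at least $m+2$. Delete the $m$ letters $y$ inside that stretch and the at most $m-1$ letters $x$ outside it. Two runs remain on the circle, and hence at most three in the word.

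Let $q>3$, so that $L\ge4$. We can remove an adjacent pair of unequal letters so that the word still does not alternate. If some run has length at least three, any such pair will do. If not, there are at least four runs, and we choose a pair disjoint from some run of length two.

Apply the induction hypothesis to the shorter word, and then put the pair back in its place. This creates at most three changes of letter. It creates three only if the pair is inserted between unequal letters, where there was already a change. So at most two runs are added. //

*Step 4: The case $n\ge5$.*

Here $L=N-2$ and $2q-3\le n-2$. By Steps 1 and 3, $w$ must be $xyxy\cdots xy$, of length $2(N-2)$. Hence $x_0,z_1,\dots,z_k$ includes $N-1$ bad actions of each player, and so exhausts the sets $T_1,T_2$ of bad actions.

The last action $z_k$ belongs to player 2. The stopping rule therefore implies that $\Gamma(T_1)$ contains no good action, while $\Gamma(T_2)$ contains one. Now repeat the argument with the players exchanged, starting from an observed action of player 2. It shows that $\Gamma(T_2)$ contains no good action, a contradiction. //

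*Step 5: The case $m=1$ and $n\in\{2,3\}$.*

Here $N=n+1$. Every action that can eventually be played is bad. Following pure best responses from an observed action, we find a cycle of bad actions
$$x_1\to y_1\to x_2\to\cdots\to y_\ell\to x_1 .$$
We have $2\le\ell\le n$, since $\ell=1$ would give a strict equilibrium. Every profile of cycle actions is reachable, because either player can apply $BR\circ BR$ to her own action while the other repeats his.

The cycle is not curb. After exchanging the players and relabeling if necessary, some $x'\in\Gamma(\{y_1,\dots,y_\ell\})$ lies outside it. At the observation $(x_1,y_2)$, the set $R_1$ contains $y_1,y_2$, and $R_2$ also contains $y_3$ if $\ell=3$. Thus $x'\in R_n$, so $x'$ is bad. This forces $\ell+1\le N-1$, that is, $\ell=2$ and $n=3$.

At $(x_1,y_2)$ we now have $\Gamma(\{y_1,y_2\})=\{x_1,x_2,x'\}\subset R_2$. Hence $\Gamma(\{x_1,x_2,x'\})\subset R_3$ consists of bad actions. Since $\{x_1,x_2,x',y_1,y_2\}$ is not curb, this set is $\{y_1,y_2,y'\}$ for a third action $y'$. The six bad actions do not form a curb set either, so $\Gamma(\{y_1,y_2,y'\})$ contains a good action.

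The action $BR(BR(y'))$ can be played, so it is bad. It differs from $y'$, since $y'$ is not part of a strict equilibrium. It is therefore one of $y_1,y_2$. Choose $x\in\{x_1,x_2\}$ such that $BR(x)$ is the other one. At the reachable observation $(x,y')$, the set $R_2$ contains $y_1,y_2,y'$. Then $R_3$ contains a good action, a contradiction. // ■

### Proof of Proposition 3(a)

We use the following theorem of Stromquist and Woodall [11]. *Given $p$ nonatomic probability measures on a compact interval and $\alpha\in[0,1]$, some union of at most $p$ intervals has measure $\alpha$ under each of them.*

Put $r=\lceil m/(p-1)\rceil$ and $L_0=m-1+r$. Note that $(p-1)(r-1)\le m-1$.

*Step 1: A word with at most $L_0$ copies of each of $p$ letters can be reduced to at most $p$ runs by deleting at most $m-1$ copies of each letter.*

We may assume that there are exactly $L_0$ copies of each. Read the word from the left, as in the moving-knife procedure [3]. As soon as a letter not yet served has occurred $r$ times since the previous cut, cut there and call that letter served. Keep only those $r$ copies from the piece just cut.

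An unserved letter loses at most $r-1$ copies per cut. After at most $p-1$ cuts it still has at least $L_0-(p-1)(r-1)\ge r$ copies ahead, so every letter is eventually served. Delete everything after the last cut. Each letter loses $L_0-r=m-1$ copies in all. //

*Step 2: For an integer $\lambda\ge1$, a word with at most $L=L_0+\lambda$ copies of each letter can be reduced to at most $p\lambda+4p-1$ runs under the same limits on deletion.*

Assume that there are exactly $L$ copies of each. Represent the positions by the unit cells of $[0,pL]$, and let $\mu_i$ be the uniform probability measure on the cells of letter $i$. The theorem with $\alpha=\lambda/L$ gives a union $E$ of at most $p$ disjoint intervals that covers length $\lambda$ of each letter.

Mark the cells that meet $E$ in positive length. At least $\lambda$ cells of each letter are marked. An interval of length $\ell$ accounts for fewer than $\ell+2$ marked cells. Hence at most $p\lambda+2p-1$ cells are marked, and they form at most $p$ blocks.

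Apply Step 1 to the unmarked letters, and then restore the marked blocks. A block of length $\ell$ adds at most $\ell+1$ runs. The total is at most $p+(p\lambda+2p-1)+p$. //

*Step 3: Learnability.*

Let $\lambda=\max\{0,\lceil n/p\rceil-5\}$, and suppose that each player has at most $L_0+\lambda+1=\lceil pm/(p-1)\rceil+\lambda$ actions. Let $S_0$ be the set of actions in the latest profile. Starting from $R_1(S_0)$, add new best responses one at a time until the resulting set $Z_k$ is curb.

The list contains at most $L_0+\lambda$ actions of each player. By deleting at most $m-1$ of each, we can leave at most $p\le n-2$ runs if $\lambda=0$. If $\lambda\ge1$, we can leave at most $p(\lceil n/p\rceil-1)-1\le n-2$. Since $Z_k$ contains a minimal curb set, Lemmas 2 and 1 apply. // ■

### Proof of Proposition 3(b)

Number the actions $1,\dots,pN$, and give action $t$ to the player $i$ with $i\equiv t\pmod p$. Call the last $p$ actions *exits*. A non-exit $t$ is *caught* if the opponents play $t+1,\dots,t+p-1$. It pays $-\lceil t/p\rceil$, less a penalty $K_t=N^{p+2t}$ if it is caught. An exit pays $N^2-N$ if some opponent plays an exit, and $-N$ otherwise.

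Against a pure profile containing an exit, the unique best response is the exit. Against any other pure profile, it is the lowest action that is not caught. So the game is generic, and the profile of exits is a strict equilibrium.

*Step 1: There is no other equilibrium.*

Fix an equilibrium, and let $\pi_t$ be the probability of action $t$. A non-exit $t$ is caught with probability $Q_t=\pi_{t+1}\cdots\pi_{t+p-1}$. If $\pi_t>0$, comparison with the exit gives
$$K_tQ_t<N. \tag{1}$$
Call $t$ *heavy* if $\pi_t\ge1/N$. Every player has a heavy action.

Suppose that a non-exit $t>p$ is heavy. Comparison with $t-p$ gives $K_{t-p}Q_{t-p}\ge1$, so $\pi_{t-p+1}>0$. But
$$K_{t-p+1}Q_{t-p+1}\ge N^2K_{t-p}Q_{t-p}\,\pi_t\ge N,$$
contrary to (1). Nor can all of $1,\dots,p$ be heavy, since then $K_1Q_1\ge N^3$.

Thus some player's exit is heavy. Each opponent then earns at least $0$ by exiting and at most $-1$ otherwise. All opponents exit with probability one, and so does that player. //

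*Step 2: If $H$ contains no exit, neither does $\bar R_n(H)$.*

Suppose that $r^*$ is the first index for which $\bar R_{r^*}(H)$ contains an exit. Let action $t$ first appear in $\bar R_r(H)$, where $1\le r\le r^*$. It is a best response to a belief without exits, so each lower action of its owner is caught with positive probability under that belief. Consequently,
$$\bar R_{r-1}(H)\text{ contains every }s\text{ with }p\le s<t\text{ and }s\not\equiv t \pmod p. \tag{2}$$
In particular, the only exit in $\bar R_{r^*}(H)$ is $T=p(N-1)+1$.

Delete the actions of $H$ from the list $p,p+1,\dots,T$, and take the last action of each remaining run. Applying (2) backwards from $T$ shows that these actions first appear at strictly increasing positive levels. So $r^*$ is at least the number of runs.

The list has $p(N-2)+2$ terms, of which at most $pm$ are deleted. Between two surviving neighbors with the same owner, at least $p-1$ terms have been deleted. There are thus at most $pm/(p-1)$ such pairs, and
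$$r^*\ge p(N-2)+2-pm-\frac{pm}{p-1}\ge n+2 .$$
This proves the step. //

Induction over periods completes the proof. ■

### Proof of Proposition 4

If each player has at most $m$ actions, we can delete the entire list in Step 3 of the proof of Proposition 3(a). Lemmas 2 and 1 then give the lower bound for every $n\ge2$.

For the upper bound, put
$$k=\lceil\sqrt{m/\ln m}\,\rceil,\quad d=\lceil2k\ln(2m)\rceil,\quad s=\lceil(m+2d)/k\rceil,\quad M=ks.$$
For large $m$ we have $s\ge2$, $d\ge3$ and $m+2d\le M\le2m$. Moreover, $M+s+1=m+O(\sqrt{m\log m})$. Divide $\{1,\dots,M\}$ into $s$ consecutive classes of size $k$.

*Step 1: There are sets $P(1),\dots,P(M)$, each consisting of one element from every class, such that every set $D\subset\{1,\dots,M\}$ of size $d$ is disjoint from fewer than $d$ of them.*

Choose all the elements independently and uniformly. If $D$ has $d_j$ elements in class $j$, then $P(v)$ misses $D$ with probability $\prod_j(1-d_j/k)\le e^{-d/k}$. The probability that the required property fails is at most
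$$\binom Md^2e^{-d^2/k}<M^{2d}e^{-d^2/k}\le1 .$$
Hence suitable sets exist. //

*Step 2: Construction of the game.*

Each player has *ordinary* actions $1,\dots,M$ and an exit $e$. Players $2,\dots,p$ also have *guards* $g_1,\dots,g_s$, where $g_j$ is regarded as belonging to class $j$. A player's payoff depends only on her own action and that of her predecessor. The predecessor of player $i\ge 2$ is player $i-1$, and that of player 1 is player $p$.

Against $e$, the action $e$ pays $1$ and all other actions pay $0$. Fix $\eta$ with $1/s<\eta<1/(s-1)$. Against non-exits, the payoffs of a player $i\ge2$ are as follows.

- The guard $g_j$ pays $1$ against class $j$ and $0$ otherwise.
- The ordinary action $v$ pays $\eta$ against members of $P(v)$ and $-1$ otherwise.
- The exit pays $-1$.

The payoffs of player 1 against non-exits are given in Table 2.

| P1 \ Player $p$ | ordinary $w\ne v$ | ordinary $v$ | $g_1$ | $g_j,\ j>1$ |
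|---|---|---|---|---|
| ordinary $v$ | $-v$ | $-v-M(M+1)$ | $-(v-M)^2$ | $-(v-1)^2$ |
| $e$ | $-M-1$ | $-M-1$ | $-M^2$ | $-M^2$ |

Table 2

The game is generic. Against a non-exit, the best response of a player $i\ge2$ is the guard of its class, and that of player 1 lies in $\{1,2,M\}$. For beliefs that exclude exits, we have two further facts.

(i) For $i\ge2$, the exit is not a best response, and $v$ is a best response only if the support contains $P(v)$. Indeed, if the class-$j$ member of $P(v)$ is missing, the uniform mixture of the guards other than $g_j$ does strictly better than $v$. Conversely, $v$ is a best response to the uniform belief on $P(v)$.

(ii) For player 1, the exit is a best response only if the support contains all ordinary actions of player $p$. Indeed, if $w$ is missing, her own action $w$ does strictly better. Conversely, $e$ is the best response to the uniform belief on the ordinary actions. //

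*Step 3: The strict equilibrium $(e,\dots,e)$ is the only minimal curb set.*

A curb set that contains one exit contains all of them. Suppose that a curb set $C$ contains none.

Following pure best responses around the players shows that $C$ contains action $1$ or action $M$ of player 1. Action $1$ leads to $g_1$ for player $p$, and then to $M$. Action $M$ leads to $g_s$ for player $p$, and then to $1$. So $C$ contains both of these guards of player $p$.

Against the mixture of $g_1$ and $g_s$ with weight $(v-1)/(M-1)$ on $g_1$, player 1's best response is $v$. Hence $C$ contains all her ordinary actions. By (i), it contains all ordinary actions of players $2,\dots,p$ in turn. By (ii), it contains an exit, a contradiction. //

*Step 4: If $H$ contains no exit, neither does $R_{p+1}(H)$.*

We claim that, for $r=1,\dots,p+1$, the set $R_r(H)$ contains no exit and omits at least $d$ ordinary actions of every player $i\ge r$. For $r=1$ there is no exit, and each player has at most $m+3\le M-d$ ordinary actions in the set.

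Suppose that the claim holds for some $r\le p$. An ordinary action of player $p$ is omitted, so by (i) and (ii), $R_{r+1}(H)$ contains no exit. If $i\ge r+1$, then $R_r(H)$ omits at least $d$ ordinary actions of player $i-1$. By (i) and Step 1, fewer than $d$ ordinary actions of player $i$ lie in $\Gamma(R_r(H))$. At most $m$ more lie in $H$. At least $M-m-d\ge d$ are therefore omitted from $R_{r+1}(H)$. //

For $n\le p+1$, a process whose initial observation contains no exit never plays one. By Step 3 the game is not $(m,n)$-learnable, and it has at most $M+s+1=m+O(\sqrt{m\log m})$ actions per player. ■
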